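# A short proof of asymptotic normality for the group estimator of the spectral measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Liu's central limit theorem for the group estimator of the spectral measure of a regularly varying distribution. The bias is bounded by one conditioning and one count of ranks, without approximating the law of the group maximum. The argument allows ties and gives the optimal range of group sizes. Liu's consistency theorems are also recovered, and the central limit theorem for the total mass is proved in a corrected form.

*AMS Classifications:* 60F05, 62F12, 62G32.

*Key words and phrases:* regular variation, spectral measure, group estimator, order statistics.

## 1 Introduction

Let $\xi$ be a random vector in $\mathbb R^d$ and let $S$ be the unit sphere. Write $\Theta(z)=z/\|z\|$, with $\Theta(0)$ any fixed point of $S$. For a Borel set $B\subset S$ put
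$$G_B(x)=\mathbf P\{\Theta(\xi)\in B,\ \|\xi\|>x\},\qquad G(x)=\mathbf P\{\|\xi\|>x\}.$$
One says that $\xi$ is regularly varying, with *tail index* $\alpha>0$ and finite nonzero *spectral measure* $\sigma$, if for some slowly varying function $L$
$$\lim_{x\to\infty}\frac{x^\alpha}{L(x)}G_B(x)=\sigma(B)\quad\text{whenever }\sigma(\partial B)=0. \tag{1.1}$$
We abbreviate this to $\xi\in\mathrm{RV}(\alpha,\sigma)$. Throughout, $c=\sigma(S)$, $\tilde\sigma=\sigma/c$ and $b=\tilde\sigma(B)$.

The group method of estimation is due to Davydov, Paulauskas and Račkauskas [4], [5]. From independent copies $\xi_1,\dots,\xi_N$ of $\xi$, form $n$ disjoint groups of size $m\ge2$, for instance with
$$n=[N^r],\qquad m=[N/n],\qquad 0<r<1. \tag{1.2}$$
In the $i$th group select a vector of largest norm, resolving ties by any fixed measurable rule. Let $M^{(1)}_{m,i}$ be its norm and $\theta_{m,i}$ its direction. Let $M^{(2)}_{m,i}$ be the largest norm among the other $m-1$ vectors. The estimator of $\tilde\sigma$ and its studentized error on $B$ are
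$$\hat\sigma_N=\frac1n\sum_{i=1}^n\delta_{\theta_{m,i}},\qquad 
T_N=\frac{\sqrt n\,(\hat\sigma_N(B)-b)}{\sqrt{\hat\sigma_N(B)(1-\hat\sigma_N(B))}}.$$
A studentized statistic is set to $0$ when its denominator vanishes.

The papers [4], [5] treat $n=m$. Paulauskas [9] allowed $n\ne m$ in estimating $\alpha$, and Liu [8] did so for $\hat\sigma_N$. Given $\beta>\alpha$, put
$$\rho=\frac{\beta-\alpha}{\alpha},\qquad \zeta=\min(\rho,1).$$
The main result of [8] is the following.

**Theorem A** ([8], Theorem 3.2). *Suppose that, for all Borel sets $B$ with $\sigma(\partial B)=0$,*
$$G_B(x)=\sigma(B)x^{-\alpha}+Cx^{-\beta}+o(x^{-\beta}),\qquad x\to\infty .$$
*Let $n\sim N^{2\zeta/(1+2\zeta)-\varepsilon}$ and $m\sim N^{1/(1+2\zeta)+\varepsilon}$, where $0<\varepsilon<2\zeta/(1+2\zeta)$. Then $T_N\Rightarrow\mathcal N(0,1)$ for each such $B$ with $0<b<1$.*

We allow $C$ to depend on $B$. The restriction $0<b<1$ is tacit in [8]. It is necessary, since otherwise $T_N$ has constant sign.

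Since $n\hat\sigma_N(B)$ is binomial, the whole difficulty is to bound the bias
$$\Delta_m=\mathbf P\{\theta_{m,1}\in B\}-b .$$
The proofs known to us, in [8] and in the version for cones by Davydov and Liu [3], integrate $G_B$ against the law of the maximum of $m-1$ norms and replace that law by its Fréchet limit. This takes a logarithmic truncation, four remainder terms, integration by parts, and a nonuniform rate of convergence for maxima quoted from [4].

The Fréchet limit can be avoided altogether. Given the rest of its group, the selected vector is a copy of $\xi$ conditioned to exceed $M^{(2)}_{m,1}$ in norm. Its conditional bias is therefore $O(G(M^{(2)}_{m,1})^\rho)$. Moreover, $\mathbf E\,G(M^{(2)}_{m,1})$ is the probability that one new observation exceeds the second largest of $m$ old ones, which is at most $2/(m+1)$ by symmetry. Jensen's inequality gives $\Delta_m=O(m^{-\zeta})$, as Theorem A requires. Using several new observations gives $O(m^{-\rho})$ for every $\rho>0$.

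Both devices are classical. Conditioning on the next order statistic is used for nearest neighbours by Kaufmann and Reiss [7], and for exceedances by Bobbia, Dombry and Varron [1, §3.2]. Related bounds for induced order statistics are given in [2]. The symmetry argument belongs to the theory of distribution-free tolerance limits, which goes back to Wilks [11]. Our contribution is to observe that together they replace the analysis in [3] and [8].

For completeness we also treat the estimator of the total mass proposed in [8] for $L=1$:
$$\widehat{\sigma(S)}_N=\Big(\frac1{n\Gamma(1-t/\alpha)}\sum_{i=1}^n q_{m,i}^t\Big)^{\alpha/t},\qquad q_{m,i}=m^{-1/\alpha}M^{(1)}_{m,i}.$$
For it we use the quantile coupling of group maxima, as in [6] and [1, §3.3.3]. Two examples, verified in Section 4, show which restrictions on $n$ and $m$ are needed.

**Example 1.** Let $d=1$ and $B=\{1\}$. For $x\ge1$ let $G(x)=x^{-\alpha}$ and $\mathbf P\{\xi>0\mid |\xi|=x\}=\frac12(1+x^{\alpha-\beta})$. As $n,m\to\infty$, the convergence $T_N\Rightarrow\mathcal N(0,1)$ holds only if $nm^{-2\rho}\to0$.

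**Example 2.** Let $\alpha<\beta<2\alpha$, and let $\xi>0$ have distribution function $\exp(-x^{-\alpha}-x^{-\beta})$. Then $G(x)=x^{-\alpha}+x^{-\beta}+o(x^{-\beta})$. As $n,m\to\infty$, the central limit theorem (3.3) for the total mass holds only if $nm^{-2\rho}\to0$.

Section 2 deals with consistency and Section 3 with asymptotic normality. The deferred proofs are collected in Section 4. The proof of Theorem A consists of Lemma 2.1 and Theorem 3.1 alone.

## 2 Consistency of the estimators

We begin with two lemmas, one for the direction of the selected vector and one for its norm.

For $x\ge0$ let $\mathcal A_x$ be the class of Borel sets $A$ with
$$\{z:\|z\|>x\}\subset A\subset\{z:\|z\|\ge x\}.$$
This class serves only to accommodate ties. For $x>0$ and $A\in\mathcal A_x$,
$$G_B(x)\le\mathbf P\{\Theta(\xi)\in B,\ \xi\in A\}\le G_B(x-),\qquad G(x)\le \mathbf P\{\xi\in A\}\le G(x-). \tag{2.1}$$

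**Lemma 2.1.** *Let $G>0$ everywhere, $\delta\ge0$ and $K,\rho>0$. Suppose that for all large $x$ and all $A\in\mathcal A_x$*
$$\big|\mathbf P\{\Theta(\xi)\in B\mid\xi\in A\}-b\big|\le\delta+KG(x)^\rho. \tag{2.2}$$
*Then $|\Delta_m|\le\delta+O(m^{-\rho})$.*

Next fix $0<t<\alpha$ and put $\tau=t/\alpha$. Let $\lambda$ be a standard exponential variable and let $W=(c/\lambda)^\tau$, so that $\mathbf EW=\Gamma(1-\tau)c^\tau$.

**Lemma 2.2.** *Let $G(x)\sim cx^{-\alpha}$. There are functions $X_m$ of $\lambda$, distributed as $q_{m,1}^t$, such that $X_m\to W$ in $L^p$ for $1\le p<1/\tau$. If $G(x)=cx^{-\alpha}+O(x^{-\beta})$, then also $\mathbf E|X_m-W|=O(m^{-\zeta})$.*

Both lemmas are proved in Section 4.

We pass to almost sure convergence as in [8]. For $p\ge2$ and i.i.d. variables $Y_1,\dots,Y_n$, Rosenthal's inequality [10] gives
$$\mathbf E\Big|\frac1n\sum_{i=1}^nY_i-\mathbf EY_1\Big|^p\le C_p\,n^{-p/2}\,\mathbf E|Y_1|^p. \tag{2.3}$$
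Suppose that (1.2) holds and that the $Y_i$, which may depend on $N$, are bounded in $L^p$ for some $p>2/r$. Then the right side is summable in $N$, so $n^{-1}\sum Y_i-\mathbf EY_1\to0$ almost surely.

**Theorem 2.3** ([8], Theorem 2.3). *If $G(x)\sim cx^{-\alpha}$, (1.2) holds and $0<t<\alpha r/2$, then $\widehat{\sigma(S)}_N\to\sigma(S)$ almost surely.*

*Proof.* Choose $2/r<p<1/\tau$. By Lemma 2.2, $q_{m,1}^t$ is bounded in $L^p$ and its mean tends to $\Gamma(1-\tau)c^\tau$. Apply (2.3). $\square$

**Theorem 2.4** ([8], Theorem 2.5 and Corollary 2.7). *Let $\xi\in\mathrm{RV}(\alpha,\sigma)$ and assume (1.2). If $\sigma(\partial B)=0$, then $\hat\sigma_N(B)\to b$ almost surely. Moreover, $\hat\sigma_N\Rightarrow\tilde\sigma$ almost surely.*

*Proof.* By (1.1), $G_B(ax)/G(x)\to ba^{-\alpha}$ for $0<a\le1$. Letting $a\uparrow1$ shows that $G_B(x-)/G(x)\to b$, and likewise $G(x-)/G(x)\to1$. By (2.1), condition (2.2) then holds for every $\delta>0$, with $K=\rho=1$. Hence $\Delta_m\to0$, and (2.3) applied to $\mathbf 1_B(\theta_{m,i})$ gives the first claim.

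Choose a countable base of $S$ consisting of open balls with $\sigma$-null boundaries. Almost surely, the first claim holds for all finite unions of these balls at once. Every open set $O$ is an increasing limit of such unions, so $\liminf\hat\sigma_N(O)\ge\tilde\sigma(O)$. The portmanteau theorem completes the proof. $\square$

## 3 Asymptotic normality of the estimators

Only the size of the second-order terms matters. We use the conditions, as $x\to\infty$,
$$G(x)=cx^{-\alpha}+O(x^{-\beta}), \tag{3.1}$$
$$G_B(x)=bc\,x^{-\alpha}+O(x^{-\beta}). \tag{3.2}$$

**Theorem 3.1.** *Assume (3.1), and let $B$ be a Borel set satisfying (3.2) with $0<b<1$. Then $\Delta_m=O(m^{-\rho})$. If $n\to\infty$ and $nm^{-2\rho}\to0$, then*
$$T_N\Rightarrow\mathcal N(0,1).$$

This contains Theorem A, where $nm^{-2\rho}\le nm^{-2\zeta}\sim N^{-\varepsilon(1+2\zeta)}\to0$.

**Remark 1.** Under (1.2) the condition reads $r<2\rho/(1+2\rho)$. By Example 1 it cannot be relaxed. For $\beta>2\alpha$ it goes beyond the range $r<2/3$ of Theorem A.

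**Remark 2.** The proof uses only the measurability of the norm and of the direction. It therefore also proves the version for normed cones, [3, Theorem 4.3].

For the total mass we obtain the following.

**Theorem 3.2.** *Assume (3.1) and let $0<t<\alpha/2$. If $n\to\infty$ and $nm^{-2\zeta}\to0$, then*
$$\frac{\sqrt n\Big(\frac1n\sum_{i=1}^n q_{m,i}^t-\Gamma(1-t/\alpha)\,\sigma(S)^{t/\alpha}\Big)}{\Big(\frac1n\sum_{i=1}^n q_{m,i}^{2t}-\big(\frac1n\sum_{i=1}^n q_{m,i}^t\big)^2\Big)^{1/2}}\Rightarrow\mathcal N(0,1). \tag{3.3}$$

**Remark 3.** In [8, Theorem 3.1], relation (3.3) is asserted when $G(x)=cx^{-\alpha}+Cx^{-\beta}+o(x^{-\beta})$ with $\beta>\alpha+1$. The values of $r$ and $t$ prescribed there always satisfy $r<1/2$ and $t<\alpha/8$. Theorem 3.2 covers all of them except when $\rho<1/2$ and $r\ge2\rho/(1+2\rho)$.

In that remaining case the assertion is false, by Example 2. The case does occur: for $\alpha=16$ and $\beta=23$ the prescription is $r=\frac12-\varepsilon$, while $2\rho/(1+2\rho)=\frac7{15}$. Thus Theorem 3.2 contains the earlier statement for every choice of $\alpha,\beta,r,t$ for which it is true.

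## 4 Proofs

*Preliminary remark.* Expansions (3.1) and (3.2) also hold for $G(x-)$ and $G_B(x-)$. To see this, apply them at $y<x$ and let $y\uparrow x$.

*Proof of Lemma 2.1.* The left side of (2.2) is at most $1$, and $G$ is bounded away from zero on bounded intervals. After enlarging $K$, we may therefore assume (2.2) for all $x\ge0$.

Let $J$ be the index selected in the group $\xi_1,\dots,\xi_m$, and write $M=M^{(2)}_{m,1}$. Fix $j$, freeze the vectors $\xi_l$ with $l\ne j$, and let $x$ be their largest norm. The set $A$ of values of $\xi_j$ for which $J=j$ belongs to $\mathcal A_x$, and $M=x$ when $\xi_j\in A$. Multiply (2.2) by $\mathbf P\{\xi\in A\}$ and integrate over the frozen vectors. By independence,
$$\big|\mathbf P\{\theta_{m,1}\in B,\ J=j\}-b\,\mathbf P\{J=j\}\big|\le\mathbf E\big[(\delta+KG(M)^\rho)\,\mathbf 1_{\{J=j\}}\big].$$
Summing over $j$ gives
$$|\Delta_m|\le\delta+K\,\mathbf E\,G(M)^\rho .$$

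Let $k=\lceil\rho\rceil$ and add $k$ new independent copies of $\xi$ to the group. Then $\mathbf E\,G(M)^k$ is the probability that all the new norms exceed $M$. Rank the $m+k$ vectors by norm, breaking ties uniformly at random. On the event in question, the new vectors occupy $k$ of the top $k+1$ places. Their set of places is uniformly distributed, so
$$\mathbf E\,G(M)^k\le\frac{k+1}{\binom{m+k}{k}}=\prod_{i=1}^k\frac{i+1}{m+i}\le\Big(\frac{k+1}{m}\Big)^k .$$
By Jensen's inequality, $\mathbf E\,G(M)^\rho\le((k+1)/m)^\rho$. $\square$

*Proof of Theorem 3.1.* By (2.1), (3.1) and (3.2), uniformly in $A\in\mathcal A_x$,
$$\mathbf P\{\Theta(\xi)\in B\mid\xi\in A\}=\frac{bc\,x^{-\alpha}+O(x^{-\beta})}{c\,x^{-\alpha}+O(x^{-\beta})}=b+O(x^{\alpha-\beta})=b+O(G(x)^\rho).$$
Lemma 2.1 with $\delta=0$ gives $\Delta_m=O(m^{-\rho})$.

Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$. Then $n\hat\sigma_N(B)$ has the law of $\sum_{i\le n}\mathbf 1\{U_i\le b+\Delta_m\}$. The $L^1$ distance from this sum to $\sum_{i\le n}\mathbf 1\{U_i\le b\}$ is $n|\Delta_m|=o(\sqrt n)$. The de Moivre–Laplace theorem therefore yields
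$$\sqrt n\,(\hat\sigma_N(B)-b)\Rightarrow\mathcal N(0,b(1-b)).$$
In particular $\hat\sigma_N(B)\to b$ in probability, and Slutsky's lemma gives $T_N\Rightarrow\mathcal N(0,1)$. $\square$

Theorem A is now proved. The rest of the section concerns the total mass and the examples.

*Proof of Lemma 2.2.* Let $F=1-G$. For $u>0$ define
$$Q(u)=\min\{x\ge0:F(x)\ge e^{-u}\},\qquad \ell(u)=uQ(u)^\alpha/c .$$
For $x\ge0$ we have $\mathbf P\{Q(\lambda/m)\le x\}=\mathbf P\{e^{-\lambda}\le F(x)^m\}=F(x)^m$. Hence
$$X_m:=m^{-\tau}Q(\lambda/m)^t=W\,\ell(\lambda/m)^\tau \tag{4.1}$$
has the law of $q_{m,1}^t$.

As $u\downarrow0$ we have $Q(u)\to\infty$ and
$$G(Q(u))\le1-e^{-u}\le G(Q(u)-). \tag{4.2}$$
Both outer terms are asymptotic to $cQ(u)^{-\alpha}$, so $\ell(u)\to1$. Since $Q$ is nonincreasing, $\ell(u)\le K(1+u)$ for all $u>0$ and some constant $K$. Thus $X_m\to W$ pointwise, and $X_m\le K^\tau W(1+\lambda)^\tau$. This bound lies in $L^p$ when $p\tau<1$, so dominated convergence gives the first claim.

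Under (3.1), relation (4.2) gives $1-e^{-u}=cQ(u)^{-\alpha}(1+O(u^\rho))$. Hence $\ell(u)=1+O(u^\zeta)$ as $u\downarrow0$, and so $|\ell(u)-1|\le K'(u^\zeta+u)$ for all $u>0$. Since $|y^\tau-1|\le|y-1|$ for $y\ge0$, it follows from (4.1) that
$$\mathbf E|X_m-W|\le K'm^{-\zeta}\,\mathbf E\big[W(\lambda^\zeta+\lambda)\big]=O(m^{-\zeta}).\qquad\square$$

*Proof of Theorem 3.2.* Take independent copies $(X_{m,i},W_i)$ of $(X_m,W)$. Replacing $q_{m,i}^t$ by $X_{m,i}$ does not change the law of the statistic. Since $\tau<1/2$, the variance $v^2$ of $W$ is finite and positive, and $X_m\to W$ in $L^2$.

The variance of $n^{-1/2}\sum_{i\le n}(X_{m,i}-W_i)$ thus tends to $0$. The central limit theorem for the $W_i$ gives
$$\frac1{\sqrt n}\sum_{i=1}^n(X_{m,i}-\mathbf EX_m)\Rightarrow\mathcal N(0,v^2).$$
Also $\mathbf E|X_m^j-W^j|\to0$ for $j=1,2$. By the law of large numbers for $W_i$ and $W_i^2$, the denominator in (3.3) tends to $v$ in probability.

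So far the only condition used on the group sizes is $n,m\to\infty$. Under that condition, (3.3) is therefore equivalent to
$$\sqrt n\,(\mathbf EX_m-\mathbf EW)\to0. \tag{4.3}$$
By Lemma 2.2 the left side is $O(\sqrt n\,m^{-\zeta})$, which tends to $0$. $\square$

*Verification of Example 1.* For $x\ge1$, integration gives $G_B(x)=\frac12x^{-\alpha}+\frac{\alpha}{2\beta}x^{-\beta}$, so $b=\frac12$. The variable $G(M^{(1)}_{m,1})$ is the minimum of $m$ independent uniform variables. Conditioning on all the norms, we get
$$\Delta_m=\tfrac12\,\mathbf E\,G(M^{(1)}_{m,1})^\rho=\frac m2\int_0^1u^\rho(1-u)^{m-1}\,du\sim\tfrac12\Gamma(1+\rho)\,m^{-\rho}.$$
By the central limit theorem for bounded triangular arrays, $\sqrt n\,(\hat\sigma_N(B)-b-\Delta_m)\Rightarrow\mathcal N(0,\frac14)$. Hence $T_N\Rightarrow\mathcal N(0,1)$ forces $\sqrt n\,\Delta_m\to0$, that is, $nm^{-2\rho}\to0$. $\square$

*Verification of Example 2.* Here $c=1$ and $u=Q(u)^{-\alpha}+Q(u)^{-\beta}$. Thus $\ell(u)-1=Q(u)^{\alpha-\beta}$, which is positive and asymptotic to $u^\rho$ as $u\downarrow0$. By (4.1) and Fatou's lemma,
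$$\liminf_{m\to\infty}m^\rho(\mathbf EX_m-\mathbf EW)\ge\tau\,\mathbf E\lambda^{\rho-\tau}>0 .$$
For $0<t<\alpha/2$, relation (3.3) is equivalent to (4.3), and therefore forces $nm^{-2\rho}\to0$. $\square$
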